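\documentclass[DIV=12,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,mathtools}
\setkomafont{disposition}{\normalcolor\bfseries\rmfamily}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newcommand{\Ll}{\mathrm{L}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\title{On power inputs and the $\mathbf{L}^{\boldsymbol{p}}$-admissibility threshold of parabolic control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent This note gives a short proof of a theorem of Preu\ss ler and Schwenninger: for an analytic, exponentially stable semigroup on a Banach space and $0<\beta<1$, a control operator is $\Ll^p$-admissible for every $p>1/(1-\beta)$ exactly when it is bounded into the extrapolation space $X_{-\alpha}$ for every $\alpha>\beta$. The simplification lies in the necessity of the mapping property, which follows by applying admissibility once, to the input $s^{\alpha-1}$ on the unit interval. No resolvent estimates, Favard spaces or interpolation theory are needed. A heat equation with Dirichlet control serves as an illustration.
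\end{abstract}

\noindent\textbf{Keywords:} admissible control operator, analytic semigroup, fractional power.

\noindent\textbf{Mathematics Subject Classification (2020):} 93C25, 93B28, 47D06.

\section{Introduction}

\subsection{Control operators and admissibility}

Let $X$ and $U$ be complex Banach spaces, and let $A$ generate an exponentially stable $\mathrm{C}_0$-semigroup $T$ on $X$. Our subject is the system
\[
  \dot x(t)=Ax(t)+Bu(t),\qquad B\in\LL(U,X_{-1}),
\]
where $X_{-1}$ is the completion of $X$ under $\norm{x}_{-1}=\norm{A^{-1}x}_X$. We keep the letters $T$ and $A$ for the extensions to $X_{-1}$, so that $A\colon X\to X_{-1}$ is an isometric isomorphism. Up to a reversal of time in the input, the state reached from rest at time $t$ is
\[
  \Phi_t u=\int_0^t T(s)Bu(s)\dd s\in X_{-1},\qquad u\in\Ll^1([0,t],U).
\]

\begin{definition}[admissibility, see \cite{W89}]
Let $1\le p\le\infty$. The operator $B$ is \emph{finite-time $\Ll^p$-admissible} if $\Phi_t$ maps $\Ll^p([0,t],U)$ boundedly into $X$ for each $t>0$.
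\end{definition}

The unboundedness of $B$ can also be measured by the spaces $X_{-\alpha}$, $0<\alpha<1$, which are the completions of $X$ under $\norm{x}_{-\alpha}=\norm{(-A)^{-\alpha}x}_X$. Preu\ss ler and Schwenninger \cite[Theorem~2.5]{PS} show that the two measures agree, endpoints apart, if $T$ is also analytic. Namely, for $0<\beta<1$, admissibility for all $p>1/(1-\beta)$ is equivalent to $B\in\LL(U,X_{-\alpha})$ for all $\alpha>\beta$.

\subsection{Known approaches to the characterization}

Sufficiency of the mapping property is classical. It combines the bound on $(-A)^\alpha T(t)$ in Pazy \cite[Theorem~2.6.13]{Pazy} with H\"older's inequality.

The proof of necessity in \cite{PS} has four steps:
\begin{enumerate}[label=(\roman*),nosep]
\item finite-time admissibility is upgraded to infinite-time admissibility;
\item the inputs $\e^{-\lambda s}v$ give $\norm{(\lambda-A)^{-1}B}\le K\lambda^{-1/p}$ for all $\lambda>0$;
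\item a resolvent description of the Favard norms places the range of $B$ in a Favard space;
\item that space is embedded into $X_{-\alpha}$.
\end{enumerate}
The last two steps use results quoted from Engel and Nagel \cite[Section~II.5]{EN}. Admissibility had been related to Favard spaces by Maragh, Bounit, Fadili and Hammouri \cite{MBFH}, and to real interpolation spaces by Haak and Kunstmann \cite[Theorems~1.8 and~1.9]{HK}. The Favard route also occurs in Amansag, Bounit, Driouich and Hadd \cite[Remark~4.7]{ABDH}, whose Lemma~4.10 is a counterpart for observation operators.

For $p=2$ on Hilbert spaces the link between admissibility, resolvent decay and fractional spaces is older; see Weiss \cite{W91} and Rebarber and Weiss \cite{RW}. The shortest established route that we know keeps (i) and (ii) and then inserts the resolvent estimate into Balakrishnan's formula
\[
  (-A)^{-\alpha}=\frac{\sin\pi\alpha}{\pi}\int_0^\infty\lambda^{-\alpha}(\lambda-A)^{-1}\dd\lambda,
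\]
with a separate bound for small $\lambda$.

\subsection{Aims}

We prove the characterization under the hypotheses of \cite{PS}, using none of the steps (i)--(iv). The observation is that $\Gamma(\alpha)(-A)^{-\alpha}Bv$ is, up to an element of $X$, the state produced by the input $s^{\alpha-1}v$ on $[0,1]$. Necessity therefore comes down to deciding when $s^{\alpha-1}$ lies in $\Ll^p([0,1])$. In terms of the resolvent proof, we superpose the exponential inputs before estimating, so that one application of admissibility in finite time replaces a family of estimates on the half-line.

The ingredients are familiar. The Gamma integral for fractional powers is classical, and Haase and Rozendaal \cite{HR}, among others, use it to obtain bounds on fractional domains. Test functions of the form $s^{-\alpha}\e^{-zs}$ appear in the work of Jacob, Partington and Pott \cite{JPP} on weighted admissibility for diagonal semigroups. For sufficiency we claim nothing new: we give the classical argument, including the proof of the smoothing estimate on which it rests. The general results of \cite{PS} on Laplace--Carleson embeddings and the Weiss property are not treated here.

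\section{Extrapolation spaces, power inputs and admissibility}

\subsection{Fractional powers and extrapolation spaces}

We rely on two textbook facts. The first is that, for $0<\alpha<1$,
\begin{equation}\label{eq:gamma}
  (-A)^{-\alpha}x=\frac1{\Gamma(\alpha)}\int_0^\infty s^{\alpha-1}T(s)x\dd s,
  \qquad (-A)^{-\alpha}(-A)^{\alpha-1}=-A^{-1}.
\end{equation}
The integral may be taken as the definition of $(-A)^{-\alpha}$; it agrees with the usual contour integral, see \cite[Section~2.6]{Pazy}. The product formula follows from Fubini's theorem and Euler's Beta integral. Both formulas hold on $X$ and on $X_{-1}$.

The second fact is that, if $T$ is also analytic, then
\begin{equation}\label{eq:analytic}
  \norm{T(s)}_{\LL(X_{-1},X)}=\norm{AT(s)}_{\LL(X)}\le \frac Ms,\qquad s>0,
\end{equation}
for some $M$. For $s\le1$ this is the basic estimate for analytic semigroups, see \cite[Theorem~II.4.6]{EN}. For $s>1$ it follows from $AT(s)=AT(1)T(s-1)$ and exponential stability.

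As usual, the completion $X_{-\alpha}$ is realized inside $X_{-1}$ as
\begin{equation}\label{eq:space}
  X_{-\alpha}=\{x\in X_{-1}:(-A)^{-\alpha}x\in X\},\qquad
  \norm{x}_{-\alpha}=\norm{(-A)^{-\alpha}x}_X .
\end{equation}
Indeed, by \eqref{eq:gamma} the operator $(-A)^{-\alpha}$ maps this set isometrically onto $X$, with inverse $-A(-A)^{\alpha-1}$. The set is thus complete, and $X$ is dense in it because $(-A)^{-\alpha}X\supset\mathcal D(A)$.

\subsection{Mapping properties and the admissibility threshold}

We write $p'$ for the conjugate exponent of $p$ and begin with the classical direction.

\begin{lemma}\label{lem:suff}
Let $T$ be analytic and exponentially stable, let $1<p\le\infty$ and $0<\alpha<1/p'$. Then every $B\in\LL(U,X_{-\alpha})$ is finite-time $\Ll^p$-admissible.
\end{lemma}

\begin{proof}
Put $G=(-A)^{-\alpha}B\in\LL(U,X)$, so that $T(s)B=-AT(s)(-A)^{\alpha-1}G$ for $s>0$. By \eqref{eq:gamma}, \eqref{eq:analytic} and the substitution $r=s\rho$,
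\[
  \norm{T(s)B}_{\LL(U,X)}
  \le\frac{M\norm{G}}{\Gamma(1-\alpha)}\int_0^\infty\frac{r^{-\alpha}}{s+r}\dd r
  =Ks^{-\alpha}
\]
with $K<\infty$. Since $s^{-\alpha}\in\Ll^{p'}([0,t])$, H\"older's inequality shows that the integral $\Phi_tu$ converges in $X$ and is bounded by a multiple of $\norm{u}_{\Ll^p([0,t],U)}$.
\end{proof}

The converse uses the power input $h_\alpha(s)=s^{\alpha-1}$, $0<s\le1$.

\begin{lemma}\label{lem:nec}
Let $T$ be analytic and exponentially stable, let $1\le p<\infty$ and $1/p'<\alpha<1$. Then every finite-time $\Ll^p$-admissible $B\in\LL(U,X_{-1})$ belongs to $\LL(U,X_{-\alpha})$.
\end{lemma}

\begin{proof}
For $v\in U$, formula \eqref{eq:gamma} reads
\begin{equation}\label{eq:key}
  \Gamma(\alpha)(-A)^{-\alpha}Bv=\Phi_1(h_\alpha v)+\int_1^\infty s^{\alpha-1}T(s)Bv\dd s .
\end{equation}
The first term on the right defines a bounded operator from $U$ to $X$, since $(1-\alpha)p<1$ means that $h_\alpha\in\Ll^p([0,1])$. So does the second, since by \eqref{eq:analytic} its integrand has $X$-norm at most $Ms^{\alpha-2}\norm{Bv}_{-1}$. By \eqref{eq:space}, this is the claim.
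\end{proof}

\begin{theorem}[{Preu\ss ler and Schwenninger \cite[Theorem~2.5]{PS}}]\label{thm:main}
Suppose that $A$ generates an analytic, exponentially stable semigroup on the Banach space $X$. For any Banach space $U$, any $B\in\LL(U,X_{-1})$ and any $\beta\in(0,1)$, the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For every $p>\frac1{1-\beta}$, the operator $B$ is finite-time $\Ll^p$-admissible.
\item For every $\alpha>\beta$, we have $B\in\LL(U,X_{-\alpha})$.
\end{enumerate}
\end{theorem}

\begin{proof}
The condition on $p$ says that $1/p'>\beta$. In (b) only $\alpha<1$ matters, because $B\in\LL(U,X_{-1})$ is given. If (a) holds and $\beta<\alpha<1$, choose $p$ with $\beta<1/p'<\alpha$ and apply Lemma~\ref{lem:nec}. If (b) holds and $1/p'>\beta$, choose $\alpha$ with $\beta<\alpha<1/p'$ and apply Lemma~\ref{lem:suff}.
\end{proof}

The rest of the note is supplementary. We first show that nothing is lost by testing only with $h_\alpha$, even without analyticity.

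\begin{proposition}\label{prop:exact}
Let $T$ be an exponentially stable $\mathrm{C}_0$-semigroup, let $B\in\LL(U,X_{-1})$ and $0<\alpha<1$. Then $B\in\LL(U,X_{-\alpha})$ if and only if $\Phi_1(h_\alpha v)\in X$ for all $v\in U$.
\end{proposition}

\begin{proof}
Identity \eqref{eq:key} does not depend on analyticity. With $y=A^{-1}Bv\in X$ we have $T(s)Bv=\frac{\mathrm d}{\mathrm ds}T(s)y$ in $X_{-1}$, and integration by parts gives
\[
  \int_1^\infty s^{\alpha-1}T(s)Bv\dd s=-T(1)y+(1-\alpha)\int_1^\infty s^{\alpha-2}T(s)y\dd s\in X.
\]
By \eqref{eq:space} and \eqref{eq:key}, we have $Bv\in X_{-\alpha}$ exactly when $\Phi_1(h_\alpha v)\in X$. If this holds for all $v$, then $B\colon U\to X_{-\alpha}$ is bounded by the closed graph theorem.
\end{proof}

\begin{remark}
It follows that Lemma~\ref{lem:nec} holds for every exponentially stable $\mathrm{C}_0$-semigroup, which the resolvent route also gives. At the endpoint $\alpha=1/p'$, with $1<p<\infty$, the power input is $s^{-1/p}$ and just fails to lie in $\Ll^p([0,1])$. The conclusion of the lemma can indeed fail there, see \cite[Proposition~2.6]{PS}.
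\end{remark}

\subsection{Example: the Dirichlet controlled heat equation}

Consider the heat equation in $\Ll^2([0,1])$ with Dirichlet control at the right endpoint and a homogeneous Dirichlet condition at the left one. In the sine basis we have $X=\ell^2$, $U=\mathbb C$ and
\[
  (Ax)_n=-\lambda_nx_n,\qquad \lambda_n=\pi^2n^2,\qquad (Bv)_n=(-1)^n\sqrt2\,\pi n\,v,\qquad n\ge1,
\]
see \cite[Section~2.2]{PS}. Thus $B\in\LL(\mathbb C,X_{-\alpha})$ if and only if $\sum_n n^{2-4\alpha}<\infty$, that is, $\alpha>3/4$. Theorem~\ref{thm:main} yields admissibility for all $p>4$.

In \cite[Section~3.1]{PS} the case $p=4$ is excluded by a Laplace--Carleson criterion from \cite{JPP}. One can instead test with the critical power input, damped by a logarithm:
\[
  u(s)=s^{-1/4}(2-\log s)^{-1/2},\qquad 0<s\le1.
\]
This function is positive and decreasing, and $\int_0^1u(s)^4\dd s=1/2$. Keeping only the part $0<s<1/\lambda_n$ of the integral, we find
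\[
  \abs{(\Phi_1u)_n}^2
  =2\lambda_n\biggl(\int_0^1\e^{-\lambda_ns}u(s)\dd s\biggr)^2
  \ge\frac{2\,u(1/\lambda_n)^2}{\e^2\lambda_n}
  =\frac1{\e^2\pi n\,(1+\log(\pi n))}.
\]
The right-hand side is not summable, so $\Phi_1u\notin X$. This recovers the known fact that $B$ is $\Ll^p$-admissible precisely for $p>4$.

\end{document}
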